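# Shapley Value Estimation in Near-Linear Time for Games with Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators based on pairwise differences let one utility evaluation serve all $n$ players. They still spend $\Omega(n)$ time on each sample, so $m$ samples take $\Omega(nm)$ time. We reduce this to $\tilde O(n+m)$ for games whose utility is computed from a mergeable summary, counting each merge and each evaluation as one step. Examples include voting and airport games, algebraic SQL aggregates, ridge regression, and one-round federated averaging.

Our main theorem gives a data structure that holds $m$ uniformly random permutations and returns the summary of any prefix in logarithmic time. For every function of a threshold coalition, and every function of a given player's predecessors, the sample mean has variance within a factor $1\pm\eta$ of that under independent sampling. Building the structure takes $O(n+(m/\eta)\log^3(m/\eta))$ time.

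Consequently, for utilities in $[0,1]$, all Shapley values and their differences can be estimated within $\varepsilon$ in $\tilde O(n+1/\varepsilon^2)$ time. For normalized monotone games, total absolute error $\varepsilon$ takes $\tilde O(n/\varepsilon^2)$ time. A second construction reaches Euclidean error $\varepsilon$ for utilities in $[0,1]$ in $O(n\log n/\varepsilon^2)$ time, compared with $O(n^2/\varepsilon^2)$ before. We also prove that $\Omega(n\log n+n/\varepsilon^2)$ operations on opaque summaries are necessary for this task when $n$ is large and $2^{-n/10}\le\varepsilon\le\varepsilon_0$, for an absolute constant $\varepsilon_0$.

**Key words:** Shapley value; differential matrix; sampling; mergeable summaries

## 1 Introduction

The Shapley value [24] is the standard rule for dividing the utility of a collaboration among its members. Exact computation is intractable in general, so applications rely on sampling. Most progress has come from reusing each utility evaluation for many players. Pang, Pei, Xia, Li, and Liu [23] use one evaluation to update almost quadratically many entries of the *differential matrix* of pairwise differences. They then recover the values from the efficiency axiom.

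Their experiments also reveal a limit of this approach. On voting and airport games, estimating the full matrix saves samples but saves little or no time, because recording a sample costs more than evaluating it [23, Section 7.3]. Their cost per sample is $O(n^2/\log n)$ for the full matrix and $O(n)$ for one row, plus the cost of computing the utility.

A cost of order $n$ per sample is common to general-purpose estimators. A typical coalition has $\Theta(n)$ members, and each member must be aggregated and then credited. Thus $O(n/\varepsilon^2)$ evaluations suffice for Euclidean error $\varepsilon$ on bounded games [18], but the running time is quadratic in $n$.

We ask whether the *work* spent on a coalition can be reused as thoroughly as its utility. Many utilities are computed from a small summary, and the summaries of disjoint coalitions can be merged. Sharing work is then easy. The difficulty is to preserve the variance.

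*Example 1.1.* Split the players into two halves and draw $r$ independent uniform subsets of each half. All $m=r^2$ unions can be summarized with at most $n\sqrt m+m$ merges. However, the fraction of these unions that contain player 1 has variance $1/(4\sqrt m)$. Independent coalitions would give $1/(4m)$. For this statistic, the $m$ coalitions are worth only $\sqrt m$ samples. □

We show that nearly all the work can be shared with almost no change in variance, whatever the utility function is. Our contributions are as follows.

- We introduce the **shuffle tree**, which represents $m$ random permutations in $\tilde O(n+m)$ time and space. We prove that it preserves the variance of coalition statistics and marginal contributions (Theorems 4.2 and 4.3).
- We derive near-linear-time estimators for the differential matrix, for nearly additive games, and for monotone games (Sections 5.1–5.3).
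- We give a stratified estimator based on random matchings. It accepts any positive sample allocation and takes $O(\log n)$ amortized time per evaluation (Theorem 5.5).
- We prove a lower bound for adaptive randomized algorithms. It shows that the cost of a small fixed Euclidean error is $\Theta(n\log n)$ (Section 6).

**Table 1.** Total time for success probability $2/3$, with unit-cost merges and evaluations. The notation $\tilde O$ hides logarithmic factors. The lower bounds assume opaque summaries, large $n$, and $2^{-n/10}\le\varepsilon\le\varepsilon_0$.

| Utility | Error at most $\varepsilon$ in | Explicit sampling [2, 18] | This paper | Lower bound |
|---|---|---|---|---|
| in $[0,1]$ | $\ell_\infty$ | $\tilde O(n/\varepsilon^2)$ | $\tilde O(n+1/\varepsilon^2)$ | $\Omega(n+1/\varepsilon^2)$ |
| in $[0,1]$ | $\ell_2$ | $O(n^2/\varepsilon^2)$ | $O(n\log n/\varepsilon^2)$ | $\Omega(n\log n+n/\varepsilon^2)$ |
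| monotone, from 0 to 1 | $\ell_1$ | $O(n^2/\varepsilon^2)$ | $\tilde O(n/\varepsilon^2)$ | not studied |

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the shuffle tree, Section 5 the estimators, and Section 6 the lower bound. Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

Permutation sampling [2] uses each evaluation for two players. Jia et al. [13] reuse evaluations by estimating pairwise differences. Later methods use complementary contributions [27], stratified utilities [16, 17], and the differential matrix [23]. Li, Yu, and Low [18] reach Euclidean error $\varepsilon$ with probability $1-\delta$ on bounded games, using $O(n\varepsilon^{-2}\log(1/\delta))$ evaluations and one $n$-dimensional update per evaluation. Leverage SHAP [20] and regression adjustment [25] make the error depend on the residual of a surrogate. Recent methods select coalitions from orthogonal arrays [26] or cyclic designs [28]. None of these papers gives a running time near-linear in $n+m$.

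Faster algorithms exist for particular utility formulas, such as nearest-neighbor utilities [14]. We allow any function of the summary. Mergeable summaries are the distributive and algebraic aggregates of Gray et al. [10]. Sharing partial training across subsets has been used to accelerate cross-validation [12, 15].

The closest technique combines pairwise independence with the fast Walsh–Hadamard transform. It goes back to work of Rackoff and Levin on the Goldreich–Levin theorem [9]. A recent knapsack-counting algorithm [29, Section 7.2] generates the weights of $m$ pairwise independent uniform subsets in $O(n+m\log m)$ time. Section 5.4 adapts the Walsh–Hadamard idea to Shapley strata.

Uniform subsets have density $1/2$. Our main theorem allows a different density for every sample, and it supplies whole permutations that can be searched. Fast similarity sketching [7] achieves a comparable running time when only the first element of each ordering is needed. The random rotation in our construction is that of Cranley and Patterson [6]. Our lower bound combines a Gaussian posterior calculation with the determinant method of Morgenstern [19], in the spectral form developed by Chazelle [4].

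## 3 Preliminaries

### 3.1 Shapley Values and Their Differences

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $U:2^N\to\mathbb R$. The Shapley value of player $i$ is

$$\phi_i=\mathbb E\,[U(R\cup\{i\})-U(R)],\tag{1}$$

where $R$ is the set of predecessors of $i$ in a uniform permutation. The differential matrix has entries $\Delta_{ij}=\phi_i-\phi_j$. By efficiency, its row means $\psi_i=\frac1n\sum_j\Delta_{ij}$ determine the values [23, Theorem 4.3]:

$$\phi_i=\psi_i+\frac{U(N)-U(\emptyset)}n.\tag{2}$$

An estimate is *efficient* if its entries sum to $U(N)-U(\emptyset)$. We store an estimated matrix as a vector, so each entry is available by one subtraction. Unmarked vector norms are Euclidean, and $\log$ has base 2.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1_S$ | incidence vector of $S$ |
| $P$ | orthogonal projection onto vectors with sum zero |
| $\mathbb E_k,\ \operatorname{Var}_k$ | mean and variance over a uniform coalition of size $k$ |
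| $\mu_k,\ \sigma_k^2$ | $\mathbb E_kU$ and $\operatorname{Var}_kU$ |
| $c_k$ | $n/(k(n-k))$ |

Sums over $k$ run from $1$ to $n-1$. For $|S|=k$, the vector $c_kP\mathbf 1_S$ equals $1/k$ on $S$ and $-1/(n-k)$ elsewhere. Collecting coefficients in (1) therefore gives

$$\psi=\sum_k\psi^k,\qquad \psi^k=c_k\,\mathbb E_k[U(S)P\mathbf 1_S].\tag{3}$$

Direct calculation shows that $\mathbb E_kP\mathbf 1_S=0$ and

$$\|P\mathbf 1_S\|^2=\frac1{c_k},\qquad \operatorname{Cov}_k(\mathbf 1_S)=\frac{P}{(n-1)c_k},\qquad \sum_k\sqrt{c_k}\le\pi\sqrt n.\tag{4}$$

The last bound follows by convexity from $\int_0^n(x(n-x))^{-1/2}dx=\pi$. Cauchy–Schwarz and (4) give

$$\|\psi^k\|^2\le c_k\sigma_k^2/(n-1).\tag{5}$$

### 3.2 Mergeable Summaries

*Definition 3.1.* A game is given by **mergeable summaries** if there are maps $s,g$ and an operation $\oplus$ such that

$$U(S)=g(s(S)),\qquad s(S\cup S')=s(S)\oplus s(S')\quad\text{for disjoint }S,S'.$$

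An algorithm receives $s(\emptyset)$ and the $n$ singleton summaries. It may **merge** two stored summaries of disjoint coalitions, and it may **evaluate** $g$ on a stored summary. Summaries are *opaque*: they cannot be inspected in any other way. □

Each merge or evaluation counts as one step. So does each arithmetic operation, elementary function, and uniform random draw on a real RAM.

In the following examples, the cost of a merge or an evaluation does not grow with $n$.

- Voting games, airport games, and algebraic aggregate queries use sums, counts, and extrema.
- Ridge regression and naive Bayes use sufficient statistics. The utility may be any score of the fitted model on a fixed validation set.
- Nearest-neighbor models keep a fixed number of closest training points for each validation point.
- One-round federated averaging uses a weighted sum of updates and a total weight.

Every game has the trivial summary $s(S)=S$, so our variance statements hold for all games. The running times are useful when summaries are small. We claim no such speedup for general kernel SVMs or for retrained neural networks.

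## 4 Sampling with a Shuffle Tree

### 4.1 Intuition

Suppose that two permutations arrange the same $b$ blocks of players in independent random orders. They can share all merges inside the blocks. We show that, after a random rotation, the statistics we need have correlation only $O(\log b/b)$. A table of $b$ blocks can therefore serve nearly $b$ permutations.

Now apply this recursively. When a group of permutations splits in two, each half needs only half as many blocks, and obtains them by merging the old blocks in pairs. The number of tables doubles while their size halves. Every level of the recursion thus has the same cost.

### 4.2 Construction

Fix $m=2^\ell$ with $\ell\ge1$, and fix $\eta\in(0,1]$. Let $K=2^L$ be the least power of two satisfying

$$K\ge4m\quad\text{and}\quad K\ge 2\ell Lm/\eta.\tag{6}$$

Then $K\log K=O((m/\eta)\log^3(m/\eta))$.

*Definition 4.1.* The **atoms** are the $K$ equal half-open subintervals of $[0,1)$. A **block** is a sequence of atoms. A **table** is a collection of equally long blocks that contains every atom once. To **coarsen** a table, order its blocks uniformly at random, and concatenate the first with the second, the third with the fourth, and so on. □

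**Algorithm 1: Shuffle tree.** All random choices are independent.

1. Give each player $j$ a uniform position $x_j\in[0,1)$.
2. Let the root, at depth 0, be the table of single atoms.
3. Give each table at depth $d<\ell$ two children, each a fresh coarsening of it. Give each table at depth $\ell\le d<L$ one such child.
4. Each of the $m$ tables at depth $L$ is a single block. For the $a$-th one, lay its atoms along $[0,1)$ in order by translations. Then add a uniform shift $\theta_a$ modulo 1. Call the resulting bijection $\tau_a:[0,1)\to[0,1)$.
5. Let $\pi_a$ order the players by their arrival times $\tau_a(x_j)$. Define the **threshold coalition** $S_a(t)=\{j:\tau_a(x_j)<t\}$.

The permutations are never written out. Each block stores two pointers, its number of players, and their summary.

Each $\tau_a$ preserves Lebesgue measure and is independent of the positions. Hence $\pi_a$ is exactly uniform, and $S_a(t)$ contains each player independently with probability $t$.

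### 4.3 Cost and Variance

**Theorem 4.2 (Cost).** *A shuffle tree can be built in $O(n+K\log K)$ time and space. It supports the following operations.*

1. *In $O(\log(nK))$ time, return the size and summary of $S_a(t)$.*
2. *In $O(\log(nK))$ time, return the $k$-th player of $\pi_a$ and the summary of its first $k$ players.*
3. *In $O(n+K\log K)$ time, compute $\sum_{a=1}^m y_a\mathbf 1_{S_a(t_a)}$ for given numbers $y_a$ and thresholds $t_a$.*

**Theorem 4.3 (Variance).** *Define coalitions $R_1,\dots,R_m$ in either of two ways.*

- *(a) $R_a=S_a(t_a)$, where $t_1,\dots,t_m\in[0,1]$ are independent of each other and of the tree. They may be constants.*
- *(b) $R_a$ is the set of predecessors of one fixed player in $\pi_a$.*

*Then, for arbitrary functions $f_1,\dots,f_m:2^N\to\mathbb R$,*

$$(1-\eta)\sum_a\operatorname{Var}f_a(R_a)\ \le\ \operatorname{Var}\Big(\sum_af_a(R_a)\Big)\ \le\ (1+\eta)\sum_a\operatorname{Var}f_a(R_a).$$

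No smoothness, monotonicity, or bound on the order of interactions is assumed. The parameter $K$ does not depend on $n$.

## 5 Differential Matrix and Shapley Value Estimation

### 5.1 Estimation Using Utilities

Let $\nu$ be a distribution on $(0,1)$, and put $q_k=\int\binom nkt^k(1-t)^{n-k}\,d\nu(t)$. We assume that $\nu$ can be sampled in constant time and that the $q_k$ can be computed in $O(n)$ time. We use two such distributions:

- the uniform distribution, with $q_k=1/(n+1)$;
- the arcsine distribution, with $q_k=4^{-n}\binom{2k}k\binom{2n-2k}{n-k}$. This agrees up to constant factors with the allocation in [17, 18].

**Algorithm 2: Estimation using utilities.** The input includes baselines $h_1,\dots,h_{n-1}$.

1. Build a shuffle tree, draw $t_1,\dots,t_m$ independently from $\nu$, and let $S_a=S_a(t_a)$.
2. For each $a$, let $k=|S_a|$. Set $y_a=c_k(U(S_a)-h_k)/q_k$ if $0<k<n$, and $y_a=0$ otherwise.
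3. Compute $z=\frac1m\sum_ay_a\mathbf 1_{S_a}$.
4. Set $\hat\psi=Pz$ and obtain $\hat\phi$ from (2). The estimated matrix is $\hat\Delta_{ij}=z_i-z_j$.

**Theorem 5.1.** *For every game, Algorithm 2 is unbiased and efficient. It uses at most $m+2$ evaluations and $O(n+(m/\eta)\log^3(m/\eta))$ time. Every linear combination of the $\hat\phi_i$ has variance within a factor $1\pm\eta$ of its variance with independent coalitions $S_a$. Moreover,*

$$\mathbb E\|\hat\phi-\phi\|^2\le\frac{1+\eta}m\sum_k\frac{c_k}{q_k}\,\mathbb E_k(U-h_k)^2.\tag{7}$$

**Corollary 5.2.** *Let $U$ take values in $[0,1]$, and let $\varepsilon,\delta\in(0,1/2)$. In time*

$$O\big((n+\varepsilon^{-2}\log^3(1/\varepsilon))\log(n/\delta)\big)$$

*one can compute an efficient estimate such that, with probability at least $1-\delta$, every Shapley value and every entry of the differential matrix has error at most $\varepsilon$.*

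### 5.2 Nearly Additive Games

Define the residual

$$\mathcal R^2=\sum_kc_k\operatorname{Var}_k\Big(U(S)-\sum_{i\in S}\phi_i\Big).$$

Up to normalization, this is at most the optimal value of the Shapley regression problem [3], which governs the error of Leverage SHAP [20]. An additive control variate is itself mergeable. Applying Algorithm 2 repeatedly to the remaining game therefore gives a regression-type guarantee without solving a linear system.

**Theorem 5.3.** *For every game, $\varepsilon\in(0,1)$, and integer $r\ge1$, an unbiased efficient estimate satisfying*

$$\mathbb E\|\hat\phi-\phi\|^2\le\varepsilon\mathcal R^2+2^{-r}\|\psi\|^2$$

*can be computed in $O\big(r(n/\varepsilon)\log^3(n/\varepsilon)\big)$ time.*

### 5.3 Monotone Games

When Shapley values are payments, the $\ell_1$ error measures the total misallocation. Suppose that $U$ is monotone, with $U(\emptyset)=0$ and $U(N)=1$.

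For each $a$, draw an independent uniform level $\lambda_a\in(0,1]$. By binary search, find the first player of $\pi_a$ whose arrival brings the utility to at least $\lambda_a$. Pay that player $1/m$. Sampling a pivotal player is a standard device. The shuffle tree removes the linear cost of preparing each permutation.

**Theorem 5.4.** *For monotone $U$ with $U(\emptyset)=0$ and $U(N)=1$, this estimator is unbiased, efficient, and nonnegative. It takes $O(n+(m/\eta)\log^3(m/\eta))$ time and satisfies*

$$\operatorname{Var}\hat\phi_i\le\frac{(1+\eta)\phi_i(1-\phi_i)}m\quad\text{for all }i,\qquad \mathbb E\|\hat\phi-\phi\|_1\le\sqrt{\frac{(1+\eta)n}m}.$$

### 5.4 Stratified Estimation with a Prescribed Allocation

The size distribution of Algorithm 2 must be a mixture of binomials. For Euclidean error, a different construction accepts any positive allocation and saves logarithmic factors, at the price of a constant factor in variance. It estimates the differences within one stratum along a random matching.

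**Algorithm 3: One batch for stratum $k$.**

1. Let $\kappa=\min(k,n-k)$. Draw distinct players $i_1,j_1,\dots,i_\kappa,j_\kappa$ uniformly. Let $F$ be the set of unmatched players if $k>n/2$, and let $F=\emptyset$ otherwise.
2. Let $H$ be the least power of two greater than $\kappa$. Fix distinct nonconstant Walsh characters $\chi_1,\dots,\chi_\kappa$ on $\mathbb F_2^{\log H}$.
3. For each $a\in\mathbb F_2^{\log H}$, evaluate
$$S_a=F\cup\{i_r:\chi_r(a)=1\}\cup\{j_r:\chi_r(a)=-1\}.$$
4. Compute $D_r=\frac1H\sum_aU(S_a)\chi_r(a)$. Return $Z=\frac1\kappa\sum_rD_r(\mathbf 1_{\{i_r\}}-\mathbf 1_{\{j_r\}})$.

Let positive real numbers $m_k$ with sum $m$ be given. Independently for each $k$, round $m_k/H$ randomly to an adjacent integer, preserving its mean. Run that many independent batches, and multiply their sum by $H/m_k$. Add the results over $k$ to obtain $\hat\psi$, and apply (2).

**Theorem 5.5.** *For every game, this estimator is unbiased and efficient. In expectation it uses $m+2$ evaluations and $O(n+m\log n)$ time. It satisfies*

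$$\mathbb E\|\hat\phi-\phi\|^2\le4\sum_k\frac{c_k\sigma_k^2}{m_k}.$$

For comparison, suppose that (3) is estimated from $m_k$ independent coalitions in each stratum, with the true means $\mu_k$ subtracted. By (4) and (5), the mean squared error is at least $\frac{n-2}{n-1}\sum_kc_k\sigma_k^2/m_k$.

## 6 Theoretical Analysis of Optimality

**Theorem 6.1.** *There are constants $c,\varepsilon_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2^{-n/10}\le\varepsilon\le\varepsilon_0$. Suppose that an adaptive randomized algorithm in the model of Definition 3.1 achieves $\|\hat\phi-\phi\|\le\varepsilon$ with probability at least $2/3$ on every game with values in $[0,1]$. Then, in the worst case, its total number of merges and evaluations is at least*

$$c\,(n\log n+n/\varepsilon^2).$$

*This holds even if the algorithm may also subtract the summary of a subcoalition in one operation.*

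**Corollary 6.2.** *Consider games with values in $[0,1]$, success probability $2/3$, and the model and parameter range of Theorem 6.1.*

1. *The optimal time for Euclidean error $\varepsilon$ lies between $\Omega(n\log n+n/\varepsilon^2)$ and $O(n\log n/\varepsilon^2)$. For fixed $\varepsilon$ it is $\Theta(n\log n)$.*
2. *The optimal time to output all values with maximum error $\varepsilon$ is $n+1/\varepsilon^2$, up to factors polylogarithmic in $n/\varepsilon$.*

## 7 Conclusion

For games with mergeable summaries, the costs of players and samples add instead of multiplying, up to logarithmic factors. The shuffle tree achieves this while nearly preserving the variance of independent sampling on every game. Our results are theoretical, and we report no experiments. For small $\varepsilon$, a factor of at most $O(\log n)$ remains between our Euclidean bounds. We do not know whether $O(n\log n+n/\varepsilon^2)$ time is attainable.

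## A Proofs

### A.1 Proof of Theorem 4.2

Generate $n$ sorted uniform positions in $O(n)$ time from exponential spacings [8]. Assign them to the players by a uniform permutation. For each atom, build a balanced search tree on its players, with a count and a summary at every node. Empty atoms receive $s(\emptyset)$.

Every larger block costs one merge. Each depth $1,\dots,\ell$ has $K$ blocks in total, and all greater depths together have fewer than $K$. The result is a directed acyclic graph with $O(n+K\log K)$ nodes, built in the same amount of time.

The nodes below the final block of sample $a$ form a binary tree of depth at most $L+\lceil\log n\rceil$. Its players appear in the order $\pi_a$, up to a cyclic shift. One descent locates any arrival time or any rank. A prefix of $\pi_a$ consists of at most two ranges of consecutive players in this tree. It is therefore a disjoint union of $O(\log(nK))$ nodes, found by the usual range decomposition [5]. Merging their summaries proves statements 1 and 2.

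For statement 3, add $y_a$ to a counter at each node in the decomposition of $S_a(t_a)$. Then visit the graph from parents to children, adding each node's counter to its children. The children of a node contain disjoint sets of players, so there is exactly one path from a node to each of its players. Player $j$ thus receives $\sum_{a:\,j\in S_a(t_a)}y_a$.

To bound the time, note that

$$m\log^2(nK)=O(n+K\log K).\tag{8}$$

Indeed, $mL^2\le KL$ by (6). Also, $m\log^2n$ is $O(n)$ if $m\le\sqrt n$, and is at most $4mL^2$ otherwise. □

### A.2 Proof of Theorem 4.3

We use two standard lemmas. For a set $E\subset[0,1)$ of measure $t\in(0,1)$, define

$$\omega_E=\frac{\mathbf 1_E-t}{\sqrt{t(1-t)}}.$$

This is a unit vector of mean zero in $L^2[0,1)$. Given a set of players $J$, let $\operatorname{sd}_t(f)$ be the standard deviation of $f$ on a subset that contains each player of $J$ independently with probability $t$.

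**Lemma A.1.** *Let $x_j$, $j\in J$, be independent and uniform. Let $E,E'$ be fixed sets of measures $t,t'\in(0,1)$. Put $R=\{j:x_j\in E\}$, $R'=\{j:x_j\in E'\}$, and $C=\langle\omega_E,\omega_{E'}\rangle$. Then*

$$\operatorname{Cov}(f(R),f'(R'))=\sum_{d\ge1}C^d\,\gamma_d(t,t'),$$

*where the $\gamma_d$ depend only on $f,f',t,t'$ and satisfy $\sum_d|\gamma_d|\le\operatorname{sd}_t(f)\operatorname{sd}_{t'}(f')$.*

*Proof.* The biased Fourier expansion [21, Section 8.4] is $f(R)=\sum_{A\subseteq J}\hat f_t(A)\prod_{j\in A}\omega_E(x_j)$. Expand $f'$ in the same way. By independence, only equal sets $A$ contribute to the covariance. Hence $\gamma_d=\sum_{|A|=d}\hat f_t(A)\hat f'_{t'}(A)$. Cauchy–Schwarz and Parseval give the bound. □

**Lemma A.2.** *Let $u_1,\dots,u_q$ and $v_1,\dots,v_q$ be vectors in a real Hilbert space, with $q\ge2$ and averages $\bar u,\bar v$. For a uniform permutation $\rho$, the sum $\sum_r\langle u_{\rho(r)},v_r\rangle$ has mean $q\langle\bar u,\bar v\rangle$ and variance at most*

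$$\frac1{q-1}\Big(\sum_r\|u_r\|^2\Big)\Big(\sum_r\|v_r\|^2\Big).$$

*Proof.* The mean is immediate. The variance formula for permutation sums [11] gives exactly $\frac1{q-1}\sum_{r,p}\langle u_p-\bar u,v_r-\bar v\rangle^2$. Apply Cauchy–Schwarz, and note that centering does not increase a sum of squared norms. □

**Two samples.** Fix $a\ne a'$. Suppose that their last common ancestor has depth $d<\ell$. This table has $b=K/2^d\ge8$ blocks. We prove, in both cases of the theorem, that

$$|\operatorname{Cov}(f(R_a),f'(R_{a'}))|\le\frac{4\log b}b\sqrt{\operatorname{Var}f(R_a)\,\operatorname{Var}f'(R_{a'})}.\tag{9}$$

Condition on the common table. The coarsenings along the two branches are independent, and their laws are invariant under relabeling its blocks. Thus the two samples arrange these $b$ blocks in independent uniform orders.

Identify a point with a pair $(r,y)$, where $r$ is its block and $y\in[0,1)$ is its relative position in that block. The circle of arrival times consists of $b$ equal slots, each occupied by one block. Both samples preserve the coordinate $y$.

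**Case (a).** Fix the thresholds $t,t'$. If either is 0 or 1, the conditional covariance is zero, so assume otherwise. Let $E=\tau_a^{-1}[0,t)$ and $E'=\tau_{a'}^{-1}[0,t')$, and define $C$ as in Lemma A.1.

For every fixed $x$, averaging over $\theta_a$ gives $\mathbb E\,\omega_E(x)=0$. Hence $\mathbb EC=0$.

To bound $\mathbb EC^2$, also condition on the two rotations. Then $E$ corresponds to a fixed arc of length $t$ on the circle of slots. Let $u_1,\dots,u_b\in L^2[0,1)$ be the restrictions of its centered, normalized indicator to the slots, as functions of $y$. Define $u'_1,\dots,u'_b$ likewise. Then $\sum_p\|u_p\|^2=\sum_p\|u'_p\|^2=b$, and

$$C=\frac1b\sum_r\langle u_{\rho(r)},u'_{\rho'(r)}\rangle$$

for independent uniform permutations $\rho,\rho'$. By Lemma A.2, the conditional mean of $C$ is $\langle\bar u,\bar u'\rangle$, and its conditional variance is at most $1/(b-1)$.

For each $y$, the arc contains $\lfloor tb\rfloor$ or $\lceil tb\rceil$ of the $b$ equally spaced points with relative position $y$. For uniform $y$, this count has mean $tb$. It has the least variance among integer-valued variables with that mean, so its variance is at most the binomial variance $bt(1-t)$. It follows that $\|\bar u\|^2\le1/b$, and likewise $\|\bar u'\|^2\le1/b$. Therefore

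$$\mathbb EC^2\le\frac1{b-1}+\frac1{b^2}\le\frac2b.$$

Since $|C|\le1$ and $\mathbb EC=0$, we have $|\mathbb E[C^j\mid t,t']|\le2/b$ for every $j\ge1$.

Given all tables, rotations, and thresholds, the conditional means of $f(R_a)$ and $f'(R_{a'})$ depend only on $t$ and $t'$, respectively. These means are therefore independent. The law of total covariance and Lemma A.1 bound the left side of (9) by

$$\frac2b\,\mathbb E\operatorname{sd}_t(f)\;\mathbb E\operatorname{sd}_{t'}(f').$$

Since $\mathbb E\operatorname{sd}_t(f)^2\le\operatorname{Var}f(R_a)$, and likewise for $f'$, this proves (9).

**Case (b).** Let $i$ be the fixed player, and put $t=\tau_a(x_i)$ and $t'=\tau_{a'}(x_i)$. Because of the rotations, $t$ and $t'$ are independent uniform variables. They are also independent of the tables and positions. Define $E,E',C$ as before, and take $J=N\setminus\{i\}$.

Condition on the common table and on $x_i,t,t'$. Let $B$ be the block containing $x_i$, and number the slots cyclically so that $B$ occupies slot 0. The set $E$ corresponds to the arc of length $t$ ending at $x_i$. This arc is now fixed relative to the slots, and the same holds for $E'$.

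The other $b-1$ blocks occupy the remaining slots in independent uniform orders. The contribution of $B$ to $C$ is constant. Lemma A.2, applied to the other blocks, bounds the conditional variance of $C$ by $1/(b-2)$.

The conditional mean of $C$ is $\langle\bar\omega,\bar\omega'\rangle$, where $\bar\omega$ and $\bar\omega'$ are the conditional means of $\omega_E$ and $\omega_{E'}$. We bound $\bar\omega$ pointwise.

- On $B$, which has measure $1/b$, we have $|\bar\omega|\le1/\sqrt{t(1-t)}$.
- For each $y$, the number of nonzero slots whose point $y$ lies in the arc differs from $t(b-1)$ by at most 2. Hence $|\bar\omega|\le2/((b-1)\sqrt{t(1-t)})$ outside $B$.

For $b\ge8$ we have $4/(b-1)^2\le1/b$. Also, $\|\bar\omega\|\le1$ by Jensen's inequality. Thus

$$\|\bar\omega\|^2\le w(t):=\min\Big\{1,\frac2{bt(1-t)}\Big\},$$

and likewise $\|\bar\omega'\|^2\le w(t')$. Combining the mean and variance bounds, and using $|C|\le1$ and $w\le1$, gives

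$$|\mathbb E[C^j\mid t,t']|\le\sqrt{w(t)w(t')}+\frac1{b-2}\qquad(j\ge1).$$

Given the tables, rotations, and $x_i$, the conditional means of $f(R_a)$ and $f'(R_{a'})$ again depend only on $t$ and $t'$, respectively. Lemma A.1 and Cauchy–Schwarz therefore give

$$|\operatorname{Cov}(f(R_a),f'(R_{a'}))|\le\Big(\int_0^1w(t)\,dt+\frac1{b-2}\Big)\sqrt{\operatorname{Var}f(R_a)\,\operatorname{Var}f'(R_{a'})}.$$

Splitting the integral at $2/b$ and $1-2/b$ bounds it by $\frac4b(1+\ln(b/2))$. For $b\ge8$,

$$\frac4b\Big(1+\ln\frac b2\Big)+\frac1{b-2}\le\frac{4\log b}b.$$

This proves (9) in case (b).

**Summing the covariances.** For fixed $a$, exactly $m/2^{d+1}$ samples have their last common ancestor with $a$ at depth $d$. The sum over $a'\ne a$ of the factors in (9) is therefore at most

$$\sum_{d=0}^{\ell-1}\frac m{2^{d+1}}\cdot\frac{4L\,2^d}K=\frac{2\ell Lm}K\le\eta.$$

Write $v_a=\operatorname{Var}f_a(R_a)$. Since $\sqrt{v_av_{a'}}\le(v_a+v_{a'})/2$, the off-diagonal covariances have total absolute value at most $\eta\sum_av_a$. Both inequalities follow. □

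### A.3 Proofs of Theorem 5.1 and Corollary 5.2

For $|S|=k\in\{1,\dots,n-1\}$, put

$$G(S)=\frac{c_k}{q_k}(U(S)-h_k)P\mathbf 1_S.$$

Set $G(\emptyset)=G(N)=0$. Then $\hat\psi=\frac1m\sum_aG(S_a)$.

Each $S_a$ has size $k$ with probability $q_k$ and is uniform given its size. Hence $\mathbb EG(S_a)=\psi$ by (3). Efficiency holds because $\hat\psi$ sums to zero. Theorem 4.3(a), applied to any linear combination of the coordinates of $G$, gives the variance comparison. Summing over coordinates and using (4) gives (7). The running time follows from Theorem 4.2 and (8). This proves the theorem.

For the corollary, take $\eta=1$, $h_k=1/2$, and the arcsine distribution. The inequality $\binom{2k}k\ge4^k/(2\sqrt k)$ gives $c_k/q_k\le4\sqrt{nc_k}$. Also, $\mathbb E_k(P\mathbf 1_S)_i^2=1/(nc_k)$. By (4),

$$\mathbb E\,G_i(S_a)^2\le\frac1{4n}\sum_k\frac{c_k}{q_k}\le\pi.$$

Thus $\operatorname{Var}\hat\phi_i\le2\pi/m$. Let $m$ be the least power of two that is at least $32\pi/\varepsilon^2$. By Chebyshev's inequality, each coordinate has error at most $\varepsilon/2$ with probability at least $3/4$.

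Take coordinatewise medians of $O(\log(n/\delta))$ independent runs. With probability at least $1-\delta$, all errors are at most $\varepsilon/2$. On this event, restoring efficiency requires a common shift of magnitude at most $\varepsilon/2$. The shift leaves all differences unchanged. □

### A.4 Proof of Theorem 5.3

Maintain a vector $v$ with sum zero, initially $v=0$. In each of $r$ rounds, use fresh randomness to do the following.

1. Form the game $V(S)=U(S)-\langle v,\mathbf 1_S\rangle$ by attaching one running sum to each summary. Its centered Shapley vector is $\psi-v$.
2. Draw one ordinary uniform permutation. Let $h_k$ be the value of $V$ on its first $k$ players. This takes $O(n)$ time.
3. Run Algorithm 2 on $V$ with $\eta=1$ and uniform $\nu$. Let $m$ be the least power of two that is at least $8(n+1)/\varepsilon$. Add the centered output to $v$, obtaining $v'$.

Given $v$ and the baselines, $v'$ has mean $\psi$. Averaging $\mathbb E_k(V-h_k)^2$ over $h_k$ gives $2\operatorname{Var}_kV$. Hence (7) yields

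$$\mathbb E[\|v'-\psi\|^2\mid v]\le\frac{4(n+1)}m\sum_kc_k\operatorname{Var}_kV\le\frac\varepsilon2\sum_kc_k\operatorname{Var}_kV.$$

Write $V(S)=W(S)+\langle u,\mathbf 1_S\rangle$, where $W(S)=U(S)-\langle\psi,\mathbf 1_S\rangle$ and $u=\psi-v$. We expand the last sum into three terms.

- Since $\phi-\psi$ is a constant vector, $\sum_kc_k\operatorname{Var}_kW=\mathcal R^2$.
- The centered Shapley vector of $W$ is zero, so (3) gives $\sum_kc_k\operatorname{Cov}_k(W,\langle u,\mathbf 1_S\rangle)=0$.
- By (4), $\sum_kc_k\operatorname{Var}_k\langle u,\mathbf 1_S\rangle=\|u\|^2$.

Consequently,

$$\mathbb E\|v'-\psi\|^2\le\frac\varepsilon2\big(\mathcal R^2+\mathbb E\|v-\psi\|^2\big).$$

Iterate this inequality, use $\sum_{j\ge1}(\varepsilon/2)^j\le\varepsilon$, and apply (2). Theorem 5.1 bounds the time of each round. □

### A.5 Proof of Theorem 5.4

Fix $i$, and let $M_a\in[0,1]$ be its marginal contribution in $\pi_a$. Given the tree, the indicators that $i$ is paid are independent Bernoulli variables with means $M_a$. Since $\mathbb EM_a=\phi_i$, the estimate is unbiased. Efficiency and nonnegativity hold by construction.

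The variable $M_a$ is a function of the predecessors of $i$. The law of total variance and Theorem 4.3(b) give

$$m^2\operatorname{Var}\hat\phi_i\le m\,\mathbb E[M_1(1-M_1)]+(1+\eta)\,m\operatorname{Var}M_1\le(1+\eta)\,m\,\phi_i(1-\phi_i).$$

The $\ell_1$ bound follows from $\sum_i\sqrt{\phi_i}\le\sqrt n$. Each binary search uses $O(\log n)$ prefix queries, so Theorem 4.2 and (8) give the running time. □

### A.6 Proof of Theorem 5.5

**Mean.** In one batch, let $I_a$ and $O_a$ be the sets of matched players inside and outside $S_a$. Then

$$Z=\frac1H\sum_aU(S_a)\,\frac{\mathbf 1_{I_a}-\mathbf 1_{O_a}}\kappa.$$

For fixed $a$, the set $S_a$ is a uniform coalition of size $k$. Given $S_a$, the sets $I_a$ and $O_a$ are uniform $\kappa$-subsets of $S_a$ and of its complement. The conditional mean of $(\mathbf 1_{I_a}-\mathbf 1_{O_a})/\kappa$ is therefore $c_kP\mathbf 1_{S_a}$. Hence $\mathbb EZ=\psi^k$. Each $Z$ sums to zero, which gives efficiency.

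**Variance.** The characters $\chi_r$ are orthonormal and orthogonal to constants. By Bessel's inequality,

$$\|Z\|^2=\frac2{\kappa^2}\sum_rD_r^2\le\frac2{\kappa^2H}\sum_a(U(S_a)-\mu_k)^2.$$

Thus $\mathbb E\|Z\|^2\le2\sigma_k^2/\kappa^2$.

Let $\lambda=m_k/H$, and let $B$ be the number of batches. Then $\mathbb EB=\lambda$ and $\operatorname{Var}B\le\lambda$. The estimate $\lambda^{-1}\sum_{j\le B}Z_j$ is unbiased for $\psi^k$. Its mean squared error is

$$\frac{\lambda\,(\mathbb E\|Z\|^2-\|\psi^k\|^2)+\operatorname{Var}(B)\,\|\psi^k\|^2}{\lambda^2}\le\frac{2H\sigma_k^2}{\kappa^2m_k}\le\frac{4c_k\sigma_k^2}{m_k},$$

because $H\le2\kappa$ and $1/\kappa\le c_k$. The strata are independent, so these errors add.

**Time.** Build one balanced tree of summaries over $N$ in $O(n)$ time. The set $F$ consists of at most $2\kappa+1$ ranges, so its summary takes $O(\kappa\log n)$ time.

For the matched players, use the fast Walsh–Hadamard transform [22] on ordered pairs of summaries. Addition means merging componentwise, and negation means swapping the two components. Place $(s(\{i_r\}),s(\{j_r\}))$ at the index of $\chi_r$, and pairs of empty summaries elsewhere. The output at $a$ is $(s(I_a),s(O_a))$.

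The transform uses $2H\log H$ merges. Each butterfly combines disjoint sets of input indices, so all merges involve disjoint coalitions. One more merge for each $a$ adds $F$. A numerical transform then computes all the $D_r$, and $Z$ has at most $2\kappa$ nonzero entries. A batch of $H$ evaluations therefore takes $O(H\log n)$ time. □

### A.7 Proof of Theorem 6.1

We hide a Gaussian vector in a bounded game. Recovering it forces the matrix of evaluated coalitions to have many large singular values. Such a matrix requires many rows and many merges.

**Step 1: A random game.** Put $\gamma=45\varepsilon$, and take $\varepsilon_0\le1/45$. Draw $\beta\sim\mathcal N(0,\gamma^2I/n)$ and independent standard normal variables $\xi_S$. Let

$$Y_S=\langle\beta,\mathbf 1_S\rangle+\xi_S,\qquad \mathcal M=\{k:n/4\le k\le3n/4\}.$$

Set $W(S)=\sin Y_S$ if $|S|\in\mathcal M$, and $W(S)=0$ otherwise. The input game is $U=(1+W)/2$.

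For $|S|\in\mathcal M$, write $x=\langle\beta,\mathbf 1_S\rangle$ and decompose

$$W(S)=e^{-1/2}x+e^{-1/2}(\sin x-x)+(\sin Y_S-e^{-1/2}\sin x).$$

We compute the contribution of each term to the centered Shapley vector $\psi(W)$.

- By (3) and (4), the first term contributes $\alpha P\beta$, where $\alpha=e^{-1/2}|\mathcal M|/(n-1)\ge1/5$.
- We have $|\sin x-x|\le|x|^3/6$ and $\mathbb Ex^6\le15\gamma^6$. By (4), (5), and Minkowski's inequality, the second term contributes a vector of root mean square norm at most $4\gamma^3$.
- Given $\beta$, the third terms are independent across coalitions, with mean zero and variance at most 1. Their contribution has mean square norm at most $\sum_{k\in\mathcal M}c_k/\binom nk$. For large $n$, this is at most $4\cdot2^{-n/2}$.

Thus $\psi(W)=\alpha P\beta+\zeta$, where

$$(\mathbb E\|\zeta\|^2)^{1/2}\le4\gamma^3+2^{1-n/4}\le\varepsilon/10$$

if $\varepsilon_0$ is small enough and $n$ is large enough. In particular, $\|\zeta\|\le\varepsilon$ with probability at least $0.99$.

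Given the algorithm's output, define $\hat\beta=2P\hat\phi/\alpha$. With probability at least $0.65$,

$$\|\hat\beta-P\beta\|\le3\varepsilon/\alpha\le\gamma/3.\tag{10}$$

**Step 2: Many large singular values.** Let $A$ be the matrix whose rows are the incidence vectors of the distinct evaluated coalitions. Condition on the algorithm's random choices and on $Y_S$ for all evaluated $S$. This information determines $A$ and $\hat\beta$.

Each query is determined by earlier observations and the random choices. The likelihood of $\beta$ is therefore the product of the Gaussian likelihoods of the observed $Y_S$. Hence the posterior is Gaussian, with covariance

$$\Gamma=(\Lambda I+A^{\mathsf T}A)^{-1},\qquad\Lambda=n/\gamma^2.$$

Put $r=\lfloor n/2\rfloor$. Suppose that the $r$-th largest eigenvalue of $A^{\mathsf T}A$ is at most $\Lambda$. Then $v^{\mathsf T}\Gamma v\ge\gamma^2\|v\|^2/(2n)$ on a subspace of dimension at least $n-r+1$. Its intersection with the vectors of sum zero has dimension at least $\lceil n/2\rceil$.

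The projection of $\beta$ onto this intersection is distributed as an isotropic Gaussian with variance $\gamma^2/(2n)$ per coordinate, plus an independent vector. A centered isotropic Gaussian gives a ball of fixed radius the most mass when the ball is centered at zero [1]. The conditional probability of (10) is therefore at most

$$\Pr\big[\chi^2_{\lceil n/2\rceil}\le2n/9\big]=o(1).$$

Since (10) has probability at least $0.65$, there is a run in which $A^{\mathsf T}A$ has at least $r$ eigenvalues greater than $\Lambda$. Fix such a run. Let $q$ be the number of rows of $A$, and let $M$ be the number of merges and subtractions.

**Step 3: Counting operations.** Each row has squared norm at most $n$. Hence $qn\ge\operatorname{tr}A^{\mathsf T}A\ge r\Lambda$, so

$$q\ge r/\gamma^2.\tag{11}$$

Now consider the matrix of incidence vectors of all stored summaries. Initially its rows are zero and the unit vectors, so all its minors have absolute value at most 1. A merge or subtraction appends the sum or difference of two existing rows. By multilinearity, this at most doubles the largest absolute minor [19]. Every $r\times r$ minor of $A$ thus has absolute value at most $2^M$.

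By Cauchy–Binet, the sum of the squares of these minors is the $r$-th elementary symmetric function of the eigenvalues of $A^{\mathsf T}A$. Therefore

$$\Lambda^r\le\binom qr\binom nr4^M\le\Big(\frac{eq}r\Big)^r2^n\,4^M.$$

If $q>n\log n/\gamma^2$, the theorem already holds. Otherwise,

$$2M\ge r\log\frac r{e\log n}-n,$$

so $M\ge(\frac14-o(1))\,n\log n$. Together with (11), this proves the theorem. □

### A.8 Proof of Corollary 6.2

For statement 1, apply Theorem 5.5 with $m_k$ proportional to $\sqrt{c_k}$. Since $\sigma_k^2\le1/4$, equation (4) bounds the mean squared error by $\pi^2n/m$. Take $m=6\pi^2n/\varepsilon^2$, and stop the algorithm if it exceeds six times its expected time bound. By Markov's inequality, stopping early and exceeding error $\varepsilon$ each have probability at most $1/6$. The time is $O(n\log n/\varepsilon^2)$. Theorem 6.1 gives the lower bound.

For statement 2, the upper bound is Corollary 5.2. Writing the output takes $\Omega(n)$ steps, which proves the lower bound when $\varepsilon>\varepsilon_0/\sqrt n$. Otherwise, maximum error $\varepsilon$ implies Euclidean error at most $\varepsilon\sqrt n\le\varepsilon_0$. Theorem 6.1 then requires $\Omega(1/\varepsilon^2)$ operations. □
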